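\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Hy}[1]{(\mathcal{H}#1)}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\law}{\overset{law}{\longrightarrow}}
\newcommand{\wick}[1]{\mathopen{:}#1\mathclose{:}}

\begin{document}

\begin{center}
{\Large\textbf{The limit laws of nonlinear functionals\\[3pt] of general Gaussian sequences}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} We find the form of every limit law of a standardized sum $\sum a_i\varphi(X_i)$, where $X$ is an arbitrary Gaussian array, the weights are positive, and $\varphi$ is square integrable with even Hermite rank $q$. The only assumption is that two typical observations are asymptotically uncorrelated, which for stationary sequences is ergodicity. Odd ranks are covered equally when the correlations are nonnegative. We show that the local cumulants of the entries of the rescaled correlation matrix are themselves covariance kernels. The limit is an explicit Wick--Bell polynomial in $q-1$ independent Gaussian fields with these covariances, plus an independent normal variable. The Breuer--Major limit is the case where no field is present, and the Dobrushin--Major--Taqqu limit involves only the first. For even $q\ge4$ we deduce a necessary and sufficient condition for asymptotic normality which involves only the sizes of the correlations. We also prove that the third moment theorem holds for Hermite variations of order $q$ of general Gaussian sequences if and only if $q=2$ or $q$ is a multiple of $4$, and we find its optimal Berry--Esseen exponent.

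\medskip
\noindent\textbf{Key words}: Central and non-central limit theorems; non-stationary Gaussian process; third moment theorem; Wiener chaos; graph limits; parameter estimation.

\section{Introduction}

This article describes the possible limits in law of
\[
S_n=\sum_i a_i\,\varphi(X_i),
\]
where the $X_i$ are jointly Gaussian standard variables, the $a_i$ are positive weights, and $\varphi$ is centered with Hermite rank $q\ge2$. Such sums are the errors of moment estimators based on discrete observations. We impose no stationarity, no self-similarity and no rate of decay on the correlations $\rho_{ij}$.

Our starting point is the article \cite{DEV} of Douissi, Es-Sebaiy and Viens. They looked for minimal assumptions under which the empirical second moment of a non-stationary Gaussian sequence is asymptotically normal. Their result requires the correlations to be dominated by a function of $|i-j|$ which decays fast enough. They asked whether the leading role of the third cumulant, established in \cite{NV} for a class of stationary sequences, persists without such a domination. For sums of squares one can remove the domination by diagonalizing the covariance matrix; see \cite{Vii} for the qualitative statement. For other functions $\varphi$ there is nothing to diagonalize, and one has to ask which features of a correlation matrix determine the limit.

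The known answers are of two kinds. The first kind treats particular correlation structures. Normal limits are obtained under summability in \cite{BM}, \cite{Arc}, \cite{BS} and under a spectral condition in \cite{MN}, and Hermite limits are obtained under regular variation in \cite{DM}, \cite{Taq}. The second kind treats arbitrary sequences in Wiener chaos. The fourth moment theorem \cite{NuP} characterizes their normal limits. Herry, Malicet and Poly \cite{HMP} proved that all their limits are Gaussian polynomials, and Assaad \cite{Ass} and Jones \cite{Jon} graded the limiting Gaussian variables by the chaos they come from. In these structure theorems the variables and the polynomial are extracted from the sequence. We give a formula for both in terms of the correlation matrix, and we allow any $\varphi\in L^2$.

The formula is as follows. Rescale the correlation matrix and draw it as a function on $[0,1]^2$. Along a subsequence, and after reordering, the entries near a point $(x,y)$ have limiting moments of orders $1,\dots,q-1$. Let $K_1(x,y),\dots,K_{q-1}(x,y)$ be the corresponding cumulants. Theorem \ref{main} says that each $K_k$ is positive semidefinite. It also says that, if $G_k$ are independent Gaussian fields with covariances $K_k/k!$, then the non-normal part of the limit is a multiple of
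\[
\B=\int_0^1\frac{\partial^q}{\partial t^q}\Big|_{t=0}\wick{\exp\Big(\sum_{k<q}t^kG_k(x)\Big)}\,dx ,
\]
where the colons denote Wick ordering. For $q=4$ this reads
\[
\B=\int_0^1\wick{G_1^4+12\,G_1^2G_2+12\,G_2^2+24\,G_1G_3}\,dx .
\]
The fields $G_2,G_3,\dots$ record the local oscillation of the correlations. They vanish for regularly varying correlations, which is why they do not appear in \cite{DM}, \cite{Taq}. The theorem has three main consequences.

\begin{enumerate}
\item Asymptotic normality has a simple criterion when $q\ge4$ is even.
\begin{enumerate}
\item It holds exactly when the probability on pairs $(i,j)$ proportional to $a_ia_j\rho_{ij}^q$ becomes singular with respect to the product of its marginals (Theorem \ref{normal}).
\item For an ergodic stationary sequence, it holds exactly when the mean of $|\rho(k)|$ over $k<n$ is negligible compared with its power mean of order $q$ (Theorem \ref{stationary}).
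\end{enumerate}
\item The role of the third moment depends on $q$ modulo $4$ (Theorem \ref{third}).
\begin{enumerate}
\item For a Hermite variation of even order, the third moment tends to zero exactly when all limit laws are symmetric.
\item This forces normality if $q=2$ or $4\mid q$, and for no other $q$. If $4\mid q$, the total variation distance to the normal law is at most a constant times the third moment to the power $8/(3q)$, and this power is optimal.
\end{enumerate}
\item Limits other than the classical ones occur even under stationarity. There is one stationary sequence with $\rho(k)\to0$ for which every function of rank $2m$ has limit $\pm H_m(N)/\sqrt{m!}$, where $N$ is standard normal (Theorem \ref{example}). Its quadratic variation is asymptotically normal, while no functional of higher even rank is.
\end{enumerate}

We borrow the cut norm and its compactness from graph limit theory \cite{FK}, \cite{Lov}, \cite{BCCZ}. The description of a weighted graph by kernels of local moments appears in \cite{KLS}, and graph limits were applied to quadratic chaos in \cite{BDMM}. The main step of our proof is that the Wick logarithm of a local average of Wick exponentials is asymptotically Gaussian. This is reminiscent of the log-normal limits of small subgraph conditioning \cite{Jan95}.

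Two things are not done here. We do not characterize the families $(K_k)$ which can occur, although we show that all the $K_k$ can be nonzero together. Also, for odd $q$ and correlations of both signs, cancellations can make $S_n$ smaller than our normalization; the theorem then remains true, with limit $0$.

Section 2 lists the facts we quote. Section 3 contains the general theorems and their proofs. Section 4 applies them to stationary sequences and to moment estimators, including those for the Ornstein--Uhlenbeck processes of \cite{DEV}. Three technical lemmas are proved in the Appendix.

\section{Preliminaries on kernels and on Wiener space}

Throughout, $N$ is a standard normal variable, and $c,C$ are positive constants which do not depend on $n$.

\subsection{Kernels and the cut norm}

A \emph{kernel} is a symmetric integrable function $U$ on $[0,1]^2$. Products and powers of kernels are always pointwise. We call $U$ positive semidefinite if $\iint g(x)U(x,y)g(y)\ge0$ for all dyadic step functions $g$. The cut norm is
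\[
\|U\|_\square=\sup_{A,A'\subset[0,1]}\Big|\int_{A\times A'}U\Big| .
\]
It is at most the $L^1$ norm, and at most the operator norm $\|U\|_{op}$ on $L^2[0,1]$. Moreover,
\begin{gather}
\Big|\iint g(x)U(x,y)g'(y)\Big|\le4\|g\|_\infty\|g'\|_\infty\|U\|_\square, \label{cut}\\
\|U\|_{op}^4\le\int U(x_1,x_2)U(x_2,x_3)U(x_3,x_4)U(x_4,x_1)\,dx\qquad(U\in L^2). \label{cycle}
\end{gather}
For a partition $\mathcal P$ of $[0,1]$, let $U_{\mathcal P}$ be the average of $U$ over products of cells; then $\|U_{\mathcal P}\|_\square\le\|U\|_\square$. The \emph{weak regularity lemma} (\cite{FK}, \cite[Chapter 9]{Lov}) states that, if $|U|\le B$, then $\|U-U_{\mathcal P}\|_\square\le\varepsilon$ for some $\mathcal P$ whose number of cells is bounded in terms of $B/\varepsilon$.

\subsection{Two combinatorial facts}

\emph{Finner's inequality} \cite{Fin}. Attach independent random elements to the vertices of a multigraph. For each edge $e$ let $f_e$ be a function of the elements at its two ends, and let $\theta_e>0$. If $\sum_{e\ni u}\theta_e\le1$ at every vertex $u$, then $E\prod|f_e|\le\prod\|f_e\|_{1/\theta_e}$.

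\emph{Edmonds' theorem} \cite{Edm}. Let $\theta_e\ge0$ be indexed by the edges of a graph. If $\sum_{e\subset V}\theta_e\le|V|-1$ for every nonempty set $V$ of vertices, then $\theta$ is a convex combination of indicator vectors of forests.

\subsection{Elements of Wiener chaos}

Let $W$ be an isonormal process over a Hilbert space and $I_p$ its multiple integrals. Thus $I_p(e^{\otimes p})=H_p(W(e))$ for a unit vector $e$, where $H_p$ is the monic Hermite polynomial. The following facts are in \cite{NP-book} and \cite{Jan}.

\begin{itemize}
\item \textbf{Moments and tails}. All $L^r$ norms are equivalent on a finite sum of chaoses. If the highest nonzero component of $F$ has order $p$, then $P(|F|>t)\ge\exp(-Ct^{2/p})$ for large $t$ \cite[Theorem 6.12]{Jan}. In particular $F$ is not normal if $p\ge2$.

\item \textbf{Wick products}. Put $I_p(f)\diamond I_{p'}(g)=I_{p+p'}(f\widetilde\otimes g)$. For centered Gaussian variables this product is written $\wick{\xi_1\cdots\xi_r}$. The mean of a product of such expressions is the sum, over pairings with no pair inside one of them, of the products of covariances.

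We also need the following form of the diagram formula. Take finitely many \emph{slots} $s$, divided into \emph{blocks} $u$, and give each slot an integer $k_s\ge1$ and a vector $h_s$. Let $\mathcal M$ be the set of symmetric arrays of integers $m_{ss'}\ge0$ which vanish when $s,s'$ are in the same block and satisfy $\sum_{s'}m_{ss'}=k_s$. Then
\begin{equation}\label{diagram}
E\prod_u\Big(\mathop{\diamond}_{s\in u}\frac{I_{k_s}(h_s^{\otimes k_s})}{k_s!}\Big)=\sum_{m\in\mathcal M}\prod_{s<s'}\frac{\langle h_s,h_{s'}\rangle^{m_{ss'}}}{m_{ss'}!}.
\end{equation}

\item \textbf{Malliavin derivative and contractions}. We have $E[I_p(f)F]=p^{-1}E\langle DI_p(f),DF\rangle$. The product $\langle DI_p(f),DI_{p'}(g)\rangle$ is a linear combination of the multiple integrals of $f\otimes_rg$, $1\le r\le p\wedge p'$, and
\begin{equation}\label{mixed}
\|f\otimes_rg\|^2\le\|f\otimes_{p-r}f\|\,\|g\|^2 .
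\end{equation}

\item \textbf{Cumulants and total variation}. Let $F=I_q(f)/\sqrt{q!}$ with $f$ symmetric and $\|f\|=1$. Put $\kappa_3(F)=EF^3$ and $\kappa_4(F)=EF^4-3$. With constants depending only on $q$,
\begin{equation}\label{optimal}
\kappa_4(F)\asymp\sum_{r=1}^{q-1}\|f\otimes_rf\|^2,\qquad d_{TV}(F,N)\asymp\max\{|\kappa_3(F)|,\kappa_4(F)\}.
\end{equation}
The first relation is \cite[Lemma 5.2.4]{NP-book}. The second is proved in \cite{NP2015} along every sequence converging to $N$. Its constants are uniform: both sides are bounded, so a sequence along which their ratio tends to $0$ or $\infty$ would converge to $N$, a contradiction.
\end{itemize}

\section{General Context}

For each $n$, let $(X_i)$ be a finite centered Gaussian family with unit variances and correlations $\rho_{ij}$, and let $a_i>0$. All of these may depend on $n$. Fix $\varphi=\sum_{p\ge q}c_pH_p$ with $E\varphi(N)^2<\infty$, $q\ge2$ and $c_q\ne0$. Define
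\[
S_n=\sum_ia_i\varphi(X_i),\qquad v_n=\sum_{i,j}a_ia_j|\rho_{ij}|^q,\qquad\pi_{ij}=\frac{a_ia_j|\rho_{ij}|^q}{v_n}.
\]
Writing $X_i=W(e_i)$, we have
\begin{equation}\label{chaos}
\frac{S_n}{\sqrt{v_n}}=\sum_{p\ge q}c_pI_p(f_{n,p}),\qquad f_{n,p}=\frac1{\sqrt{v_n}}\sum_ia_ie_i^{\otimes p},\qquad\|f_{n,p}\|\le1 .
\end{equation}
If $q$ is even or all $\rho_{ij}\ge0$, then $\|f_{n,q}\|=1$, so $\Var S_n\asymp v_n$.

We fix a probability vector $\nu$ on the indices such that, for some $C_0\ge1$ independent of $n$,
\begin{equation}\label{admissible}
C_0^{-1}\sum_j\pi_{ij}\le\nu_i\le C_0\,a_i/\sqrt{v_n}.
\end{equation}
This is no restriction. The marginal $\nu_i=\sum_j\pi_{ij}$ always satisfies (\ref{admissible}) with $C_0=1$, because, for suitable signs,
$\sum_ja_j|\rho_{ij}|^q=\langle\sum_j\pm a_je_j^{\otimes q},e_i^{\otimes q}\rangle\le\sqrt{v_n}$.

A \emph{labeling} is a measurable map $x\mapsto i(x)$ from $[0,1]$ to the indices which sends Lebesgue measure to $\nu$. The rescaled correlation kernel is
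\[
Z_n(x,y)=\Big(\frac{a_ia_j}{v_n\nu_i\nu_j}\Big)^{1/q}\rho_{ij},\qquad i=i(x),\ j=i(y).
\]
Put also $\rho_n(x,y)=\rho_{i(x)i(y)}$. By (\ref{admissible}),
\begin{equation}\label{rows}
\iint|Z_n|^q=1,\qquad\sup_x\int|Z_n(x,y)|^qdy\le C_0,
\end{equation}
and there is a function $0<w_n\le C_0$ such that
\begin{equation}\label{rhoZ}
\rho_n(x,y)=w_n(x)w_n(y)Z_n(x,y).
\end{equation}
We consider three conditions as $n\to\infty$.

\begin{itemize}
\item[$\Hy1$] $\sum_{i,j}\nu_i\nu_j\rho_{ij}^2\to0$.
\item[$\Hy2$] $\Var(S_n)/v_n\to\sigma^2$.
\item[$\Hy3$] There are kernels $M_k$ such that $\|Z_n^k-M_k\|_\square\to0$ for $1\le k\le q-1$.
\end{itemize}

Only the first is a real assumption.

\begin{itemize}
\item Condition $\Hy1$ plays the part of asymptotic negligibility for sums of independent variables. Some such condition is needed: if all the $X_i$ are equal, then $S_n$ is a multiple of $\varphi(X_1)$, which need not have the law of a Gaussian polynomial.
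\item Conditions $\Hy2$ and $\Hy3$ only name the limit. Part (a) of Theorem \ref{main} shows that they can always be arranged.
\item Convergence in cut norm does not commute with powers, so $M_k\ne M_1^k$ in general. One should think of $M_k(x,y)$ as the $k$th moment of the entries of $Z_n$ near $(x,y)$.
\end{itemize}

\subsection{Limit laws}

Under $\Hy3$ we have $M_k\in L^{q/k}$, by Lemma \ref{counting}. Define the \emph{cumulant kernels} $K_k\in L^{q/k}$, $k<q$, by identifying coefficients up to $t^{q-1}$ in
\begin{equation}\label{cumulants}
1+\sum_kM_k(x,y)\frac{t^k}{k!}=\exp\Big(\sum_kK_k(x,y)\frac{t^k}{k!}\Big).
\end{equation}
Thus $K_1=M_1$, $K_2=M_2-M_1^2$, $K_3=M_3-3M_1M_2+2M_1^3$.

Suppose for the moment that the $K_k$ are positive semidefinite. Let $G_1,\dots,G_{q-1}$ be independent centered Gaussian fields, indexed linearly by dyadic step functions, with
\begin{equation}\label{fields}
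E[G_k(g)G_k(g')]=\frac1{k!}\iint g(x)K_k(x,y)g'(y)\,dx\,dy .
\end{equation}
Let $Q_d(x)$ be the dyadic interval of length $2^{-d}$ containing $x$, and put $G_k^d(x)=2^dG_k(\mathbf 1_{Q_d(x)})$. Let $\Lambda$ be the set of vectors $\lambda=(\lambda_1,\dots,\lambda_{q-1})$ of nonnegative integers with $\sum k\lambda_k=q$, and write $\lambda!=\prod\lambda_k!$. For $\lambda\in\Lambda$ set
\[
J_\lambda^d=\int_0^1\wick{\prod_kG_k^d(x)^{\lambda_k}}\,dx .
\]
Then
\begin{equation}\label{JJ}
E[J_\lambda^dJ_\lambda^{d'}]=\lambda!\iint\prod_k\big(K_k^{d,d'}/k!\big)^{\lambda_k},
\end{equation}
where $K_k^{d,d'}(x,y)$ is the average of $K_k$ over $Q_d(x)\times Q_{d'}(y)$. These averages tend to $K_k$ in $L^{q/k}$ as $d,d'\to\infty$. By H\"older's inequality, $J_\lambda^d$ has a limit $J_\lambda$ in $L^2(\Omega)$. The $J_\lambda$ are orthogonal, $J_\lambda$ lies in the chaos of order $\sum\lambda_k\ge2$ of the fields, and
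\begin{equation}\label{varJ}
EJ_\lambda^2=\lambda!\iint\prod_k(K_k/k!)^{\lambda_k}.
\end{equation}
The variable announced in the Introduction is
\[
\B=q!\sum_{\lambda\in\Lambda}J_\lambda/\lambda! .
\]

\begin{theorem}\label{main}
\emph{(a)} Every subsequence has a further subsequence along which $\Hy2$ and $\Hy3$ hold, for suitable labelings.

\emph{(b)} Under $\Hy3$, the kernels $K_1,\dots,K_{q-1}$ are positive semidefinite.

\emph{(c)} Under $\Hy1$, $\Hy2$ and $\Hy3$, we have $\sigma_0^2:=\sigma^2-c_q^2E\B^2\ge0$ and
\[
\frac{S_n}{\sqrt{v_n}}\law c_q\,\B+\sigma_0N,
\]
with $N$ independent of $\B$. If $\varphi=H_q$, condition $\Hy1$ is not needed.
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{compact} and the boundedness of $\Var(S_n)/v_n$. For (b) and (c) we are free to pass to subsequences, since the claimed limit does not depend on them. So assume that $\iint Z_n^q$ converges to a number $M_q$. Regard $M_q$ as a constant kernel, put $M_0=1$, and define $K_q\in L^1$ by carrying (\ref{cumulants}) to order $t^q$.

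Let $y_1,\dots,y_q$ be indeterminates, where $y_k$ has weight $k$. Define polynomials $L_k$, homogeneous of weight $k$, by
\[
1+\sum_ky_kt^k=\exp\Big(\sum_kL_kt^k\Big)\pmod{t^{q+1}}.
\]
This is a triangular change of variables. With $L^\lambda=\prod L_k^{\lambda_k}$,
\begin{equation}\label{bell}
y_q=L_q+\sum_{\lambda\in\Lambda}L^\lambda/\lambda! .
\end{equation}
Put $h_n(x)=(a_i/(\nu_i\sqrt{v_n}))^{1/q}e_i$ for $i=i(x)$. Then $\langle h_n(x),h_n(y)\rangle=Z_n(x,y)$ and $f_{n,q}=\int h_n^{\otimes q}$. Define the local averages
\[
Y_{n,k}^d(x)=2^d\int_{Q_d(x)}\frac{I_k(h_n(z)^{\otimes k})}{k!}\,dz .
\]
A \emph{test pair} $(P,g)$ consists of a homogeneous polynomial $P$ of weight between $1$ and $q$ and a dyadic step function $g$, with $g=1$ if the weight is $q$. For a test pair let
\[
U_n^d(P,g)=\int_0^1g(x)\,P\big(Y_{n,1}^d(x),\dots,Y_{n,q}^d(x)\big)\,dx,
\]
where the products in $P$ are Wick products. This variable lies in the chaos whose order is the weight of $P$. For every $d$,
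\begin{equation}\label{target}
I_q(f_{n,q})=q!\,U_n^d(y_q,1).
\end{equation}

\emph{Step 1: joint moments.} Let $P_u=\prod_{s\in u}y_{k_s}$, $u=1,\dots,b$, be monomials, viewed as blocks of slots, and let $u(s)$ be the block of $s$. For $x\in[0,1]^b$ put
\[
\Phi_x(P_1,\dots,P_b)=\sum_{m\in\mathcal M}\prod_{s<s'}\frac{M_{m_{ss'}}(x_{u(s)},x_{u(s')})}{m_{ss'}!},
\]
and extend $\Phi_x$ multilinearly. We claim that, for test pairs $(P_u,g_u)$,
\begin{equation}\label{moments}
\lim_{d_1,\dots,d_b\to\infty}\ \lim_{n\to\infty}E\prod_{u=1}^bU_n^{d_u}(P_u,g_u)=\int\prod_ug_u(x_u)\,\Phi_x(P_1,\dots,P_b)\,dx .
\end{equation}
It suffices to treat monomials. Let the $x_u$ be independent and uniform. Given them, let the $z_s$ be independent, with $z_s$ uniform on $Q_{d_u}(x_u)$ for $s\in u$. By (\ref{diagram}), the expectation in (\ref{moments}) is the sum over $m\in\mathcal M$ of
\begin{equation}\label{term}
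E\Big[\prod_ug_u(x_u)\prod_{s<s'}\frac{Z_n(z_s,z_{s'})^{m_{ss'}}}{m_{ss'}!}\Big].
\end{equation}
If $m_{ss'}=q$, then $s$ and $s'$ are alone in their blocks, these blocks have $g=1$, and they are joined to nothing else. They contribute a separate factor $\iint Z_n^q/q!$, which tends to $M_q/q!$. We may therefore assume that all $m_{ss'}<q$.

Given the dyadic intervals containing the $x_u$, the $z_s$ are independent of each other and of the $x_u$, and have bounded densities. So Lemma \ref{counting}(b), applied to the graph on the slots, shows that letting $n\to\infty$ in (\ref{term}) replaces each $Z_n^m$ by $M_m$.

For slots in different blocks, $(z_s,z_{s'})$ is uniform on $[0,1]^2$. Approximating $M_m$ by continuous functions, we get
\[
M_m(z_s,z_{s'})-M_m(x_{u(s)},x_{u(s')})\to0\quad\text{in }L^{q/m}
\]
as the $d_u$ tend to infinity. The numbers $m_{ss'}/q$ sum to at most $1$ over each block. Finner's inequality, with the blocks as vertices, lets us replace the factors one at a time. This proves (\ref{moments}).

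\emph{Step 2: the form $\Phi_x$ is Gaussian in the variables $L_k$.} Define a second multilinear form $\Psi_x$ on monomials in the $L_k$. It is the sum over all pairings of their factors in which each pair joins a factor $L_k$ of some $P_u$ to a factor $L_k$ of some $P_{u'}$, $u'\ne u$. Such a pair has weight $K_k(x_u,x_{u'})/k!$, and weights are multiplied. We claim that $\Psi_x=\Phi_x$.

Give each slot a variable $t_s$, work modulo the $t_s^{q+1}$, and put $\theta_{u,k}=\sum_{s\in u}t_s^k$. Then
\[
\prod_{s\in u}\Big(1+\sum_ky_kt_s^k\Big)=\exp\Big(\sum_k\theta_{u,k}L_k\Big).
\]
Counting pairings, and then using (\ref{cumulants}), we find that the value of $\Psi_x$ on these $b$ series is
\[
\exp\Big(\sum_{u<u'}\sum_k\theta_{u,k}\theta_{u',k}\frac{K_k(x_u,x_{u'})}{k!}\Big)
=\prod_{\substack{s<s'\\u(s)\ne u(s')}}\sum_{m=0}^qM_m(x_{u(s)},x_{u(s')})\frac{(t_st_{s'})^m}{m!}.
\]
The coefficient of $\prod t_s^{k_s}$ gives the claim.

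\emph{Step 3: identification of the limit.} Chaos laws need not be determined by their moments. We therefore use moments only to recognize Gaussian variables and to compute $L^2$ distances.

For fixed $d,P,g$, the sequence $U_n^d(P,g)$ is bounded in $L^2$ by Step 1, hence in every $L^r$. Countably many of these sequences span all the others. Along a subsequence they therefore converge jointly in law, with all joint moments, to variables $U^d(P,g)$ on one probability space. By (\ref{moments}) with $b=2$, the sequence $U^d(P,g)$ is Cauchy in $L^2$ as $d\to\infty$. Its even moments converge, so it has a limit $U(P,g)$ in every $L^r$. This limit is linear in $P$ and in $g$. The joint moments of the $U(P,g)$ are given by the right side of (\ref{moments}), where we may write $\Psi_x$ for $\Phi_x$.

Set $G_k(g)=U(L_k,g)$ for $k<q$, and $\xi=U(L_q,1)$. By Step 2, their joint moments are the sums over pairings of products of their covariances. Hence they are jointly Gaussian and centered, $G_1,\dots,G_{q-1},\xi$ are independent, and (\ref{fields}) holds. Since $EG_k(g)^2\ge0$, part (b) follows.

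Construct $J_\lambda^d$ and $J_\lambda$ from these fields. By Step 2, $E[U(L^\lambda,1)^2]$ equals the right side of (\ref{varJ}). Also, $E[U(L^\lambda,1)\prod_iG_{k_i}(g_i)]$ is a sum over pairings with no pair inside $L^\lambda$. The Wick product of the $G_{k_i}(g_i)$ is the alternating sum of their partial pairings, so substituting it for the ordinary product removes the pairings with a pair among the $G_{k_i}(g_i)$. Hence $E[U(L^\lambda,1)J_\lambda^d]$ is the right side of (\ref{JJ}), with no averaging in the second variable. Letting $d\to\infty$ gives $E(U(L^\lambda,1)-J_\lambda^d)^2\to0$. Thus $U(L^\lambda,1)=J_\lambda$, and (\ref{bell}) and (\ref{target}) yield
\begin{equation}\label{firstchaos}
I_q(f_{n,q})\law q!\,U(y_q,1)=\B+q!\,\xi .
\end{equation}
Second moments converge as well, so (c) is proved for $\varphi=H_q$.

\emph{Step 4: the higher chaoses.} For $1\le r<p$,
\begin{equation}\label{contraction}
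\|f_{n,p}\otimes_rf_{n,p}\|^2=\frac1{v_n^2}\sum_{i,j,k,l}a_ia_ja_ka_l\,\rho_{ij}^r\rho_{jk}^{p-r}\rho_{kl}^r\rho_{li}^{p-r}.
\end{equation}
Let $p>q$ and $r'=\min(r,q-1)$, so that $r'\le r$ and $q-r'\le p-r$. Writing $Z_{12}=Z_n(x_1,x_2)$ and so on, (\ref{contraction}) is at most
\[
\int|Z_{12}Z_{34}|^{r'}|Z_{23}Z_{41}|^{q-r'}\big(|\rho_n(x_1,x_2)|+|\rho_n(x_2,x_3)|\big)\,dx .
\]
The product of the $Z$'s is bounded in $L^{1+\delta}$ by Lemma \ref{counting}(a). The last factor is bounded and tends to $0$ in measure by $\Hy1$. So (\ref{contraction}) tends to $0$.

We finish with the characteristic function argument of \cite{NO}. Assume that every $\|f_{n,p}\|$ converges. Fix $p_0$ and put $T_n=\sum_{q<p\le p_0}c_pI_p(f_{n,p})$. By (\ref{mixed}), for $p>q$ and $p'\ge q$, the variance of $\langle DI_p(f_{n,p}),DI_{p'}(f_{n,p'})\rangle$ tends to $0$. Its mean is $0$ if $p\ne p'$, and $pE[I_p(f_{n,p})^2]$ if $p=p'$. For $\psi_n(t)=E\exp(i\alpha I_q(f_{n,q})+itT_n)$, integration by parts then gives
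\[
\psi_n'(t)=-t\,E[T_n^2]\,\psi_n(t)+o(1),
\]
locally uniformly in $t$. So $T_n$ converges to a normal variable independent of the limit (\ref{firstchaos}). By (\ref{chaos}), the orders $p>p_0$ have variance at most $\sum_{p>p_0}p!c_p^2$, uniformly in $n$. Letting $p_0\to\infty$, we see that $S_n/\sqrt{v_n}$ converges, with its second moment, to $c_q\B$ plus an independent centered normal variable. By $\Hy2$ the variance of the latter is $\sigma_0^2$.
\end{proof}

\begin{remark}
\emph{Take a stationary sequence, $a_i=1$, $\nu$ uniform and $i(x)=\lceil nx\rceil$. If $\rho\in\ell^q$, then $Z_n\to0$ in measure and $\B=0$, which is the theorem of \cite{BM}. If $\rho(k)\sim k^{-\gamma}$ with $0<q\gamma<1$, then $Z_n\to c|x-y|^{-\gamma}$ in $L^q$. In that case only $K_1$ is nonzero, $\sigma_0=0$, and $\B=\int\wick{G_1^q}$ is the Hermite variable of \cite{DM}, \cite{Taq}.}
\end{remark}

\subsection{Asymptotic normality}

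\begin{theorem}\label{normal}
Assume that $q\ge4$ is even, or that all $\rho_{ij}\ge0$. The following are equivalent.
\begin{itemize}
\item[\emph{(i)}] $\Hy1$ holds and $S_n/\sqrt{\Var S_n}\law N$.
\item[\emph{(ii)}] $\sum_{i,j}\min(\pi_{ij},\nu_i\nu_j)\to0$.
\end{itemize}
For $q=2$ and correlations of any sign, \emph{(i)} holds if and only if the largest eigenvalue of $(\sqrt{a_ia_j}\,\rho_{ij})$ is $o(\sqrt{v_n})$.
\end{theorem}

\begin{proof}
The sum in (ii) is $\iint\min(|Z_n|^q,1)$, so (ii) says that $Z_n\to0$ in measure. This implies $\Hy1$ by (\ref{rhoZ}), and $\Hy3$ with all $M_k=0$ by (\ref{rows}). Since $\Var S_n\asymp v_n$, Theorem \ref{main} gives (i).

Assume (i), and pass to a subsequence satisfying $\Hy2$ and $\Hy3$. Then $c_q\B+\sigma_0N$ is normal, so $\B=0$ by the tail estimate of Section 2.3. By orthogonality every $J_\lambda$ vanishes. Now (\ref{varJ}) gives $\iint K_1^q=0$, whence $K_1=0$, because $q$ is even or $K_1\ge0$. If all $\rho_{ij}\ge0$, this means $\iint|Z_n|\to0$. If $q\ge4$ is even, we also have $\iint K_2^{q/2}=0$ with $K_2=M_2\ge0$, so $\iint Z_n^2\to0$. In both cases (ii) follows.

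For $q=2$, the matrix $(\sqrt{a_ia_j/v_n}\,\rho_{ij})$ has the same nonzero eigenvalues as the operator $Z_n$. Under (i) we get $K_1=0$ as above, and $\|Z_n\|_{op}\to0$ by (\ref{cycle}) and Lemma \ref{counting}(b). Conversely, $\|Z_n\|_{op}\to0$ gives $\Hy3$ with $M_1=0$. It also gives $\Hy1$: the operator $\rho_n$ is positive semidefinite with trace $1$, so $\iint\rho_n^2\le\|\rho_n\|_{op}\le C\|Z_n\|_{op}$.
\end{proof}

\begin{remark}
\emph{Take for $\nu$ the marginal of $\pi$. Then (ii) depends only on the $|\rho_{ij}|$, and it is unchanged if they are multiplied by factors bounded above and away from $0$. Thus, for even $q\ge4$, oscillating signs cannot turn a non-normal limit into a normal one. For $q=2$ they can, as in \cite{MN}.}
\end{remark}

\subsection{The third moment}

In this subsection $q=2m$ is even, and
\[
F_n=\frac1{\sqrt{q!\,v_n}}\sum_ia_iH_q(X_i),
\]
which has variance $1$. No assumption is made on $X$. For odd $q$ the third moment vanishes identically and gives no information.

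\begin{theorem}\label{third}
\emph{(a)} $\kappa_3(F_n)\to0$ if and only if every subsequential limit law of $F_n$ is symmetric.

\emph{(b)} If $q=2$ or $4\mid q$, then $F_n\law N$ if and only if $\kappa_3(F_n)\to0$. More precisely, with constants depending only on $q$,
\[
\kappa_4(F_n)\le C\kappa_3(F_n)^{\frac8{3q}},\qquad c\,\kappa_3(F_n)\le d_{TV}(F_n,N)\le C\kappa_3(F_n)^{\min(1,\frac8{3q})}.
\]
If $4\mid q$, the exponent $8/(3q)$ cannot be increased in either upper bound.

\emph{(c)} If $q\equiv2\pmod4$ and $q\ge6$, there is a stationary sequence with $\rho(k)\to0$ such that, with $a_i=1$, $\kappa_3(F_n)\to0$ and $F_n$ has a non-normal limit.
\end{theorem}

\begin{proof}
The matrix $A=(\sqrt{a_ia_j/v_n}\,\rho_{ij}^m)$ is positive semidefinite and $\tr A^2=1$. By (\ref{diagram}), with $\beta_q=q!^{3/2}/m!^3$,
\begin{equation}\label{k3}
\kappa_3(F_n)=\beta_q\,\tr A^3=\beta_q\int(Z_{12}Z_{23}Z_{31})^m\,dx .
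\end{equation}

\emph{The bounds in} (b). Let $\Gamma(r)$ be the right side of (\ref{contraction}) for $p=q$, with the correlations replaced by their absolute values. Then $\Gamma(r)=\Gamma(q-r)$ and $\Gamma(0)=1$. H\"older's inequality gives $\Gamma(r)\le\Gamma(m)^{r/m}$ for $r\le m$. If $m$ is even, then $\Gamma(m)=\tr A^4\le1$, so by (\ref{optimal})
\[
\kappa_4(F_n)\le C(\tr A^4)^{1/m}\le C(\tr A^3)^{4/(3m)}.
\]
This also holds for $m=1$, where the only contraction has squared norm $\tr A^4$. The bounds on $d_{TV}$ follow from (\ref{optimal}). Convergence in law to $N$ implies $\kappa_3(F_n)\to0$, because all moments are bounded.

\emph{Optimality.} Fix $\varepsilon\in(0,1)$ and put $\eta=\varepsilon^{1/m}$. Use the index set $\{1,\dots,n\}^{\lfloor\varepsilon n\rfloor}$ with $a_i=1$. Let $X_i$ be the standardization of $\sqrt\eta\,\zeta_0+\sum_l\zeta_{l,i_l}$, where the $\zeta$'s are independent standard normal variables. By symmetry the marginal of $\pi$ is uniform, and $\rho_{ij}$ is proportional to $\eta+\#\{l:i_l=j_l\}$.

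Take four independent uniform indices. In a given coordinate, each of the six pairs agrees with probability $1/n$, and two given pairs both agree with probability $1/n^2$. So the joint moment generating function of the six agreement counts converges to that of six independent copies of a Poisson variable $\Pi$ with mean $\varepsilon$. Put $\mu_r=E(\eta+\Pi)^r$. By (\ref{k3}) and (\ref{contraction}), as $n\to\infty$,
\[
\kappa_3(F_n)\to\beta_q\frac{\mu_m^3}{\mu_q^{3/2}},\qquad\|f_{n,q}\otimes_1f_{n,q}\|^2\to\frac{\mu_1^2\mu_{q-1}^2}{\mu_q^2}.
\]
We have $\mu_1\ge\eta$, and $\mu_r\asymp\varepsilon$ for $m\le r\le q$. So for large $n$,
\[
\kappa_3(F_n)\asymp\varepsilon^{3/2},\qquad\kappa_4(F_n)\ge c\,\varepsilon^{2/m}=c\,(\varepsilon^{3/2})^{8/(3q)}.
\]
Let $\varepsilon\to0$ and use (\ref{optimal}).

\emph{Proof of} (a). The ``if'' part follows from the boundedness of all moments. By (b), it remains to prove the converse for odd $m\ge3$. Pass to a subsequence satisfying $\Hy3$. The kernel $M_m\in L^2$ is positive semidefinite, being a limit of the $Z_n^m$. By (\ref{k3}) and Lemma \ref{counting}(b), the cubes of its eigenvalues sum to $0$. So $M_m=0$.

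By (\ref{cumulants}), $M_m$ is a combination, with positive coefficients, of all the products $\prod K_k^{\lambda_k}$ with $\sum k\lambda_k=m$. Each product is positive semidefinite, by Theorem \ref{main}(b) and Schur's product theorem applied to dyadic averages. Hence each product vanishes. In particular $K_1=0$, and $K_lK_2^{(m-l)/2}=0$ for odd $l\le m$. On the set $\{K_2=0\}$ we have $M_2=0$. By the weak convergence in Lemma \ref{counting}(b), $Z_n\to0$ in measure on that set, so all the $M_k$ and $K_k$, $k<q$, vanish on it. Therefore $K_l=0$, and $G_l=0$, for all odd $l\le m$.

A partition of $q$ which has an odd part has at least two, and the smaller one is at most $m$. So $\B$ contains only terms built from the fields $G_{2l}$. Replacing each $G_{2l}$ by $(-1)^lG_{2l}$ preserves the law of the fields and multiplies each of these terms by $(-1)^m=-1$. Thus $\B$ is symmetric, and so is the limit in Theorem \ref{main}(c).

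\emph{Proof of} (c). Use Theorem \ref{example} below. For odd $m\ge3$, the variable $H_m(N)$ is symmetric and not normal.
\end{proof}

\begin{remark}
\emph{In the example used for optimality, apply (\ref{cycle}) to $Z_n^k-\mu_k/\mu_q^{k/q}$. It shows that $\Hy3$ holds with constant kernels, and that $K_k$ is the $k$th cumulant of $(\eta+\Pi)/\mu_q^{1/q}$. These cumulants are all positive. So no term of $\B$ can be omitted from Theorem \ref{main}.}
\end{remark}

\section{Application to stationary sequences and to moment estimators}

\subsection{Stationary sequences}

Let $(X_i)$ be stationary with correlation function $\rho$, and let $S_n=\sum_{i=1}^n\varphi(X_i)$. Recall that $X$ is ergodic if and only if $n^{-1}\sum_{k<n}\rho(k)^2\to0$.

\begin{theorem}\label{stationary}
Let $X$ be ergodic. Assume that $q\ge4$ is even, or that $\rho\ge0$. Then $S_n/\sqrt{\Var S_n}\law N$ if and only if
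\[
\frac1n\sum_{k=0}^{n-1}|\rho(k)|=o\bigg(\Big(\frac1n\sum_{k=0}^{n-1}|\rho(k)|^q\Big)^{1/q}\bigg).
\]
\end{theorem}

\begin{proof}
Here $q!\,v_n=\Var\sum_{i\le n}H_q(X_i)$, so $v_{2n}\le4v_n$. Consequently
\[
v_n\le n\sum_{|k|<n}|\rho(k)|^q\le v_{2n}\le4v_n .
\]
Thus the uniform $\nu$ satisfies (\ref{admissible}), and $\Hy1$ is ergodicity. The entries of $Z_n$ are $\rho(i-j)/r_n$, where $r_n^q=v_n/n^2\asymp n^{-1}\sum_{k<n}|\rho(k)|^q$. A set of lags in $\{0,\dots,n-1\}$ has vanishing density if and only if the corresponding set of pairs does. So condition (ii) of Theorem \ref{normal} says that $\rho/r_n\to0$ in measure on $\{0,\dots,n-1\}$. Since $\rho/r_n$ is bounded in $L^q$ of the uniform measure, this is the same as convergence in $L^1$.
\end{proof}

The next sequence is a sum of independent damped oscillations. For it, only the field $G_2$ survives.

\begin{theorem}\label{example}
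Let $\omega_j=2^{-j^2}$ and $R_j=2^{2^j}$, and let $X$ have correlation function
\begin{equation}\label{rho}
\rho(k)=\frac6{\pi^2}\sum_{j\ge1}\frac1{j^2}\cos(\omega_jk)\,e^{-|k|/R_j}.
\end{equation}
For every $m\ge1$ and every $\varphi$ of Hermite rank $q=2m$,
\[
\frac{S_n}{\sqrt{\Var S_n}}\law\mathrm{sgn}(c_q)\,\frac{H_m(N)}{\sqrt{m!}} .
\]
\end{theorem}

\begin{proof}
Each term of (\ref{rho}) is positive definite, $\rho(0)=1$ and $\rho(k)\to0$. As in the previous proof we take $\nu$ uniform, and $\Hy1$ holds. Define $\tau>0$ by $\tau^qEN^q=1$. By Lemma \ref{oscillation}, $v_n\sim n^2b_n^qEN^q$, and $\Hy3$ holds with the constant kernels $M_k=E(\tau N)^k$. The same lemma gives $\sum_{i,j}|\rho(i-j)|^{q+1}=O(n^2b_n^{q+1})=o(v_n)$. So $\Hy2$ holds with $\sigma^2=q!\,c_q^2$.

If $m=1$, then $\B=0$ and the limit is normal. If $m\ge2$, then $K_2=\tau^2$ and the other cumulant kernels vanish. So $G_2$ is the constant field $\tau N/\sqrt2$, and
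\[
\B=\frac{q!}{m!}\Big(\frac\tau{\sqrt2}\Big)^mH_m(N),\qquad E\B^2=q!\,\frac{q!}{2^mm!}\,\tau^q=q! .
\]
Hence $\sigma_0=0$, and Theorem \ref{main} gives the result.
\end{proof}

\subsection{Moment estimators and Ornstein--Uhlenbeck processes}

Let $(\xi_i)$ be a centered Gaussian sequence with positive variances $s_i^2\to f>0$. For $\beta>0$, the statistic
\[
\hat f_{n,\beta}=\frac1{nE|N|^\beta}\sum_{i=1}^n|\xi_i|^\beta
\]
estimates $f^{\beta/2}$; the estimator of \cite{DEV} is the case $\beta=2$. Its centered version is a multiple of $S_n$, with $X_i=\xi_i/s_i$, $a_i=s_i^\beta$ and $\varphi(x)=|x|^\beta-E|N|^\beta$. Here $q=2$ and $c_2=\beta E|N|^\beta/2$.

\begin{proposition}
Assume that $\sup_{|i-j|\ge k}|E\xi_i\xi_j|\to0$ as $k\to\infty$. Let $\Sigma_n$ be the covariance matrix of $\xi_1,\dots,\xi_n$. For any $\beta>0$, the standardization of $\hat f_{n,\beta}$ is asymptotically normal if and only if $\|\Sigma_n\|_{op}^2=o(\tr\Sigma_n^2)$.
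\end{proposition}

\begin{proof}
Since $v_n\ge cn$, (\ref{admissible}) gives $\max\nu_i\to0$, and $\Hy1$ follows. The matrix $(\sqrt{a_ia_j}\rho_{ij})$ is $\Sigma_n$ multiplied on both sides by a diagonal matrix bounded above and below. Its squared Hilbert--Schmidt norm is $v_n$. Apply the last part of Theorem \ref{normal}.
\end{proof}

Now let $d\xi_t=-\theta\xi_tdt+dV_t$ with $\xi_0=0$ and $\theta>0$. Here $V$ is a sub-fractional Brownian motion of index $\alpha=H$, or a bifractional Brownian motion of index $\alpha=HK$. It is shown in \cite[Section 4]{DEV} that $s_i^2\to f$, with $f=\alpha\Gamma(2\alpha)\theta^{-2\alpha}$ in the first case and $2^{1-K}$ times this in the second. That article studies fluctuations for $\alpha\le3/4$. The remaining range is a simple instance of Theorem \ref{main}.

For $\alpha>3/4$, the covariance of $V$ is the double integral of a kernel $\chi$, equal respectively to
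\begin{gather*}
H(2H-1)\big(|x-y|^{2H-2}-(x+y)^{2H-2}\big),\\
2^{1-K}\alpha(2\alpha-1)|x-y|^{2\alpha-2}-2^{2-K}H^2K(1-K)(xy)^{2H-1}(x^{2H}+y^{2H})^{K-2}.
\end{gather*}
In both cases $\chi$ is homogeneous of degree $2\alpha-2$ and $|\chi(x,y)|\le C|x-y|^{2\alpha-2}$. Let $\dot V$ be the Gaussian field with covariance $\chi$.

\begin{proposition}
If $3/4<\alpha<1$, then for every $\beta>0$,
\[
n^{2-2\alpha}\big(\hat f_{n,\beta}-E\hat f_{n,\beta}\big)\law\frac{\beta f^{\beta/2-1}}{2\theta^2}\int_0^1\wick{\dot V(x)^2}\,dx .
\]
\end{proposition}

\begin{proof}
We have $E\xi_i\xi_j=\int_0^i\int_0^je^{-\theta(i-u)-\theta(j-w)}\chi(u,w)\,dw\,du$. This gives $|E\xi_i\xi_j|\le C(1+|i-j|)^{2\alpha-2}$. By homogeneity it also gives
\[
n^{2-2\alpha}E\xi_{\lceil nx\rceil}\xi_{\lceil ny\rceil}=\theta^{-2}(\mathcal T_n\otimes\mathcal T_n)\chi(x,y),
\]
where $\mathcal T_ng(x)=\int_0^{\lceil nx\rceil/n}n\theta e^{-\theta(\lceil nx\rceil-nu)}g(u)\,du$. The operators $\mathcal T_n$ are uniformly bounded on $L^2[0,1]$ and converge strongly to the identity. Hence $v_n\sim n^{4\alpha-2}f^{\beta-2}\theta^{-4}\|\chi\|_2^2$, the uniform $\nu$ satisfies (\ref{admissible}), and $Z_n\to\chi/\|\chi\|_2$ in $L^2$. The covariance bound gives $\Hy1$ and $\sum|\rho_{ij}|^3=o(v_n)$. So $\sigma^2=2c_2^2=c_2^2E\B^2$, and Theorem \ref{main} applies with $\sigma_0=0$.
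\end{proof}

\section{Appendix}

The first lemma is the usual compactness argument for graph limits (\cite{Lov}, \cite{BCCZ}), applied to several kernels at once.

\begin{lemma}\label{compact}
The labelings can be chosen so that every subsequence has a further subsequence satisfying $\Hy3$.
\end{lemma}

\begin{proof}
Start from any labelings, and let $l\ge1$ and $k<q$. By (\ref{rows}), $\iint|Z_n|^k\mathbf 1_{|Z_n|>l}\le1/l$. Apply the weak regularity lemma to the truncated kernels and take a common refinement. Each $Z_n^k$ is then within $2/l$, in cut norm, of a step kernel bounded by $l^q$. The steps are common to all $k$, and their number is at most some $\Delta_l$ independent of $n$.

We build, by induction on $l$, nested partitions $\mathcal P_{n,l}$ into $2^{d_l}$ sets of equal measure. Split each cell of $\mathcal P_{n,l-1}$ into equal parts, all but at most $\Delta_l$ of which lie in a single step. If $d_l$ is large enough, independently of $n$, the exceptional parts have total measure at most $l^{-q-1}$. Averaging over $\mathcal P_{n,l}$ then moves each step kernel by at most $4/l$ in $L^1$. Therefore
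\[
\|Z_n^k-(Z_n^k)_{\mathcal P_{n,l}}\|_\square\le8/l .
\]
This quantity depends only on the mass which each index has in each cell. So we may choose the $n$th labeling in such a way that $\mathcal P_{n,l}$ is the dyadic partition $\mathcal D_l$ of mesh $2^{-d_l}$, for all $l\le n$.

Pass to a subsequence along which each $Z_n^k$ converges weakly in $L^{q/k}$ to some $M_k$. Then $(Z_n^k)_{\mathcal D_l}\to(M_k)_{\mathcal D_l}$ uniformly, so
\[
\limsup_n\|Z_n^k-M_k\|_\square\le8/l+\|M_k-(M_k)_{\mathcal D_l}\|_1 .
\]
The right side tends to $0$ as $l\to\infty$.
\end{proof}

The family $|Z_n|^q$ need not be uniformly integrable, and Finner's inequality would bound the products below only in $L^1$. The bound on the rows in (\ref{rows}) gives the extra integrability which we need.

\begin{lemma}\label{counting}
Consider a simple graph on $\{1,\dots,b\}$ with edge labels $m_e\in\{1,\dots,q-1\}$ whose sum at each vertex is at most $q$. For $e=\{u,u'\}$ write $x_e=(x_u,x_{u'})$. Say that a kernel $U$ has \emph{type} $m$ if $\int|U(x,y)|^{q/m}dy\le C_0$ for almost every $x$. Let $\delta=1/(3q)$.

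\emph{(a)} If each $U_e$ has type $m_e$, then $\int\prod_e|U_e(x_e)|^{1+\delta}dx\le C_0^{\,b}$.

\emph{(b)} Under $\Hy3$, $Z_n^k\to M_k$ weakly in $L^{q/k}$ and $M_k$ has type $k$. Moreover, for bounded functions $g_u$,
\[
\int\prod_ug_u(x_u)\prod_eZ_n(x_e)^{m_e}\,dx\longrightarrow\int\prod_ug_u(x_u)\prod_eM_{m_e}(x_e)\,dx .
\]
\end{lemma}

\begin{proof}
(a) Put $\theta_e=(1+\delta)m_e/q$, which is at most $1$. For a set $V$ of at least three vertices,
\[
\sum_{e\subset V}\theta_e\le(1+\delta)|V|/2\le2|V|/3\le|V|-1 .
\]
By Edmonds' theorem, $\theta=\sum_T\alpha_T\mathbf 1_T$ is a convex combination over forests $T$. With $\phi_e=|U_e(x_e)|^{q/m_e}$, H\"older's inequality gives
\[
\int\prod_e\phi_e^{\theta_e}\le\prod_T\Big(\int\prod_{e\in T}\phi_e\Big)^{\alpha_T}.
\]
Integrating out the leaves one at a time bounds each integral on the right by $C_0^{\,b}$.

(b) The $Z_n^k$ are bounded in $L^{q/k}$ and their integrals over rectangles converge, so they converge weakly. By weak lower semicontinuity, $\int_{A\times[0,1]}|M_k|^{q/k}\le C_0|A|$ for every measurable $A$. Thus $M_k$ has type $k$, as does $Z_n^k$.

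Replace the factors one edge at a time. Each error is an integral with the factor $Z_n^m-M_m$ on one edge $e_0$ and a kernel of the appropriate type on every other edge. The set where one of these other kernels exceeds $B$ in absolute value has measure at most $C/B$. By (a), it contributes at most $CB^{-\delta/(1+\delta)}$. What remains is the same integral with the other kernels truncated at level $B$. Fix all variables except the two ends of $e_0$. Since the graph is simple, the other factors form a bounded function of one end times a bounded function of the other. By (\ref{cut}), this part is at most $C_B\|Z_n^m-M_m\|_\square$. Let $n\to\infty$ and then $B\to\infty$.
\end{proof}

\begin{lemma}\label{oscillation}
Let $\rho$ be given by (\ref{rho}). There are numbers $b_n\to0$ such that the kernels $\tilde Z_n(x,y)=\rho(\lceil nx\rceil-\lceil ny\rceil)/b_n$ satisfy $\|\tilde Z_n^p-EN^p\|_\square\to0$ for every integer $p\ge1$. In particular they are bounded in every $L^p$.
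\end{lemma}

\begin{proof}
Define $J$ by $R_J\le n<R_{J+1}$, and recall that $R_{j+1}=R_j^2$. We estimate the terms of (\ref{rho}) in $L^p$ of the uniform measure on $\{|k|<n\}$. Up to a factor $2$, this controls the $L^p$ norms of the corresponding kernels.

The terms $j<J$ have total norm $O((R_{J-1}/n)^{1/p})=O(R_{J-1}^{-1/p})$. The terms $j=J$, $j=J+1$ and $j>J^2$ sum to $O(J^{-2})$. For $j$ in $\mathcal J=\{J+2,\dots,J^2\}$, the damping factor is $1+O(1/R_{J+1})$. Choose $b_n$ so that the numbers $t_j=6/(\pi^2j^2b_n)$ satisfy $\sum_{j\in\mathcal J}t_j^2=2$. Then $b_n\asymp J^{-3/2}$ and $\max_{\mathcal J}t_j=O(J^{-1/2})$. In every $L^p$,
\[
\rho(k)/b_n=T(k)+O(J^{-1/2}),\qquad T(k)=\sum_{j\in\mathcal J}t_j\cos(\omega_jk).
\]
It suffices to prove the lemma for $T$, since its even moments are then bounded and the error is negligible in every power.

Let $\Xi=\sum t_j\cos\Theta_j$, with independent uniform angles $\Theta_j$. Expanding the cosines,
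\[
T(k)^p=\sum_z\gamma_z\,e^{\mathrm ik\langle z,\omega\rangle},\qquad\gamma_z=E\big[\Xi^pe^{-\mathrm i\langle z,\Theta\rangle}\big],
\]
where $z$ runs over the at most $(3J^2)^p$ vectors of $\mathbb Z^{\mathcal J}$ with $\sum|z_j|\le p$. The moments of $\Xi$ are bounded, so the central limit theorem gives $\gamma_0\to EN^p$. If $z_j\ne0$, then replacing $\Xi$ by $\Xi-t_j\cos\Theta_j$ makes the expectation vanish. Hence $|\gamma_z|\le Ct_j$, and $\max_{z\ne0}|\gamma_z|\to0$.

For large $J$ the frequencies $\langle z,\omega\rangle$ lie in $[-1,1]$. Two of them differ by at least $\omega_j-2p\,\omega_{j+1}\ge2^{-J^4-1}$, where $j$ is the first coordinate at which the two vectors differ. So the unit vectors $x\mapsto e^{\mathrm i\lceil nx\rceil\langle z,\omega\rangle}$ of $L^2[0,1]$ have mutual inner products $O(2^{J^4}/n)$. Since $n\ge2^{2^J}$, their Gram matrix has norm $1+o(1)$. The kernel $T(\lceil nx\rceil-\lceil ny\rceil)^p-\gamma_0$ is the sum over $z\ne0$ of $\gamma_z$ times the projections on these vectors. Its operator norm is therefore at most $(1+o(1))\max_{z\ne0}|\gamma_z|$, which tends to $0$. So does its cut norm.
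\end{proof}

\end{document}
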